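\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tG}{\widetilde G}
\newcommand{\tg}{\widetilde g}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\nuc}{{\rm nuc}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\algo}[2]{\begin{center}\fbox{\parbox{0.94\textwidth}{{\bf #1}\\[1ex]#2}}\end{center}}

\title{The price of mixing geometries in adaptive first-order methods:\\
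optimal nonconvex rates for a Muon block next to AdaGrad}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order methods are often mixed, matrix blocks being updated by Muon and
the other variables by a method of the AdaGrad family. Under bounded variance,
either method alone reaches an $\epsilon$-critical point of a smooth nonconvex
function in about $\epsilon^{-4}$ iterations, independently of the dimension.
It is shown that their mix cannot. If one block is updated by AdaNorm, diagonal
or full AdaGrad or Adam, with any fixed parameters, then \emph{every} randomized
gradient-based algorithm for a spectral-norm block needs $\epsilon^{-6}$
iterations in the worst case, up to logarithms. A new algorithm, run next to
AdaNorm, attains this order for arbitrary block norms and any stepsize, without
knowing any problem constant. The optimal rate is also determined as a function
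of the number of matrix rows and of the decay of the variance. A lower bound of
order $\epsilon^{-14/3}$ remains when the AdaGrad block is a single variable
whose derivative is exact.
\end{abstract}

{\small\textbf{Keywords:} nonconvex stochastic optimization, lower complexity
bounds, mixed optimizers, AdaGrad, Muon.}

\section{Introduction}

This paper studies how many stochastic gradients are needed to approach a
first-order critical point of
\begin{equation}\label{problem}
\min_X f(X),\qquad X=(X_1,\dots,X_L),
\end{equation}
when $f$ is smooth and possibly nonconvex, and when the blocks $X_\ell$ are
handed to different optimizers. Muon \cite{Muon} is normally used in this way.
Weight matrices receive steepest-descent steps in the spectral norm, while
embeddings, biases and gains are left to a relative of AdaGrad \cite{DHS,MS},
usually Adam \cite{Adam}.

Each ingredient is well understood in isolation. For unbiased gradients of
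bounded variance, AdaNorm produces a gradient of norm $\epsilon$ in
$\tO(\epsilon^{-4})$ iterations whatever its stepsize, and is faster when the
noise is small \cite{WWB,Faw}. Muon with long momentum achieves the same order
in the nuclear norm \cite{Pethick}, with dimension-free constants if the noise
is suitably measured \cite{Xie}, and it has noise-adaptive versions
\cite{Yuan}. The order $\epsilon^{-4}$ is optimal in both geometries
\cite{Arjevani,HPS,ZL}. It is also obtained for several blocks that share a
common schedule \cite{Gluon}.

Much less is known when each block adapts at its own pace. The closest work is
that of Gratton and Toint \cite{GT}, whose framework {\sf ADPREC} covers every
Cartesian mix of AdaNorm, AdaGrad and adaptive Muon. If $\nu^2$ is the sum of
the variances of the first $T$ gradients, they obtain the rate
$\tO((1+\nu)/\sqrt T)$. This gives nothing under bounded variance, and they
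show by an example that Muon without momentum may then stall. They also raise
the concern that separately adapted stepsizes might distort the rates of the
different blocks. Since the stalling is cured by long momentum, it is natural
to expect that a suitable Muon variant would give the mix the complexity
$\epsilon^{-4}$ of its parts.

We show that no such variant exists, and we determine what can be achieved
instead. The contributions are as follows.
\begin{enumerate}
\item Let one Euclidean block be updated by any rule from a class containing
  AdaNorm, diagonal and full AdaGrad and Adam. Then every algorithm for a second,
  spectral-norm block needs $\widetilde\Omega(\epsilon^{-6})$ iterations
  (Theorem~\ref{th:lower}). That algorithm may be randomized, may store all past
  gradients of both blocks and may know all problem constants. To our
  knowledge, no earlier lower bound separates a mix of optimizers from its
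  components in this way.
\item We give an algorithm with rate $\tO((1+\nu^{2/3})/\sqrt T)$ on blocks with
  arbitrary norms, and $\tO((1+\nu^{1/2})/\sqrt T)$ on Euclidean blocks, where it
  is AdaNorm (Theorem~\ref{th:upper}). It uses one gradient per iteration and any
  stepsize, and it converges under bounded variance. The exponent $2/3$ is
  optimal. For a matrix with $n$ rows next to AdaNorm, the complexity under
  bounded variance is
  $\widetilde\Theta(\min[n,\epsilon^{-2}]\,\epsilon^{-4})$
  (Corollary~\ref{cor:exact}).
\item We show that $\widetilde\Omega(\epsilon^{-14/3})$ iterations are still
  needed when the first block is one variable whose derivative is known exactly
  (Theorem~\ref{th:clock}).
\end{enumerate}

The exponent 6 has a simple explanation. An AdaGrad block with small noise can
take steps of length about $T^{-1/2}$ during $T$ iterations. A gradient of
nuclear norm $\epsilon$ can be made of $n=\epsilon^{-2}$ rows of norm
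$\epsilon^3$, of which the oracle shows one at a time. If
$T^{-1/2}\ge\epsilon^3$, a single step of the first block is long enough to
replace the row just shown by an unknown one. All that the second block learns
is then already obsolete. The work lies in realizing this behaviour with one
smooth function and an unbiased oracle that has no memory.

Section~\ref{sec:setting} describes the problems and the mixed methods.
Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper}
analyzes the new algorithm. The two are combined in Section~\ref{sec:appl},
and Section~\ref{sec:concl} lists some open questions.

\medskip\noindent
\textbf{Notations:} $\|\cdot\|_E$ is the Euclidean (for matrices, Frobenius) norm
and $\ip{\cdot,\cdot}$ its inner product, $\|\cdot\|_s$ is the spectral norm and
$\|\cdot\|_\nuc$ the nuclear norm. The symbols $\tO$, $\widetilde\Omega$ and
$\widetilde\Theta$ hide powers of $\log T$ or $\log(1/\epsilon)$, but never a
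dimension.

\section{Block structure and mixed methods}\label{sec:setting}

As in \cite{GT}, block $\ell$ has a norm $\|\cdot\|_\ell$ with dual
$\|\cdot\|_{*,\ell}$, and the product space has the dual pair of norms
\[
\|D\|^2=\sum_{\ell=1}^L\|D_\ell\|_\ell^2,\qquad
\|V\|_*^2=\sum_{\ell=1}^L\|V_\ell\|_{*,\ell}^2 .
\]
A normalization is a measurable map $\cN_\ell$ such that
$\|\cN_\ell(V)\|_\ell\le1$ and $\ip{V,\cN_\ell(V)}=\|V\|_{*,\ell}$. For the
spectral norm, it is the polar factor used by Muon. We write
$G_k=\nabla f(X_k)$ and $\tG_k$ for the answer of the oracle at $X_k$. The
expectation conditional on everything that precedes this call is $\E_k$.
Function values are not available.

\begin{assumption}[Initial gap]\label{as:gap}
$f(X_0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
$f$ is differentiable and $\|\nabla f(X)-\nabla f(X')\|_*\le L_G\|X-X'\|$ for
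all $X,X'$.
\end{assumption}

\begin{assumption}[Oracle]\label{as:oracle}
$\E_k[\tG_k]=G_k$. For each block there are an inner-product norm
$|\cdot|_\ell\ge\|\cdot\|_{*,\ell}$ and numbers $\sigma_{k,\ell}\ge0$ such that
$\E_k\big[|\tG_{k,\ell}-G_{k,\ell}|_\ell^2\big]\le\sigma_{k,\ell}^2$.
\end{assumption}

The inner-product norm makes averaging effective in any dimension.
Assumption~\ref{as:oracle} contains the two usual models for a spectral-norm
block with $n$ rows. A bound on the Frobenius variance corresponds to
$|V|_\ell=\sqrt n\|V\|_E$. The bound $\E_k[VV^T]\preceq\Sigma^2$ of \cite{ASGO}
on the error $V$ corresponds to $|V|_\ell^2=\tr(\Sigma)\tr(V^T\Sigma^{-1}V)$ and
$\sigma_{k,\ell}=\tr(\Sigma)$. Our hard problems satisfy both with the same
$\sigma_{k,\ell}$.

A \emph{two-block problem} has variables $X=(x,Y)\in\R^N\times\R^{n\times d}$ and
starts from $X_0=0$. Its first block has $\|\cdot\|_1=|\cdot|_1=\|\cdot\|_E$, and
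its second has $\|\cdot\|_2=\|\cdot\|_s$ and $|\cdot|_2=\sqrt n\|\cdot\|_E$. Our
lower bounds apply to the following scheme.

\algo{Algorithm 2.1: Mixed method}{
Given: $\eta,\varsigma>0$, $\mu\in[0,1)$ and numbers $\mu_k\in[0,\mu]$. Set
$x_0=0$, $Y_0=0$, $m_{-1}=0$. For $k=0,1,\dots$
\begin{enumerate}
\item Obtain $\tG_k$ at $(x_k,Y_k)$, and set $\tg_k=\tG_{k,1}$.
\item (\emph{Rule} for the first block.) Set
\[
m_k=\mu_km_{k-1}+(1-\mu_k)\tg_k,\qquad x_{k+1}=x_k-\eta\,\Gamma_k^{-1/2}m_k,
\]
where $\Gamma_k$ is a symmetric matrix determined by $\tg_0,\dots,\tg_k$ such that
\begin{equation}\label{rule}
\varsigma I\preceq\Gamma_k\preceq
\Big(\varsigma+(k+1)\max_{j\le k}\|\tg_j\|_E^2\Big)I .
\end{equation}
\item (\emph{Strategy} for the second block.) Choose $Y_{k+1}$ as a measurable
function of $\tG_0,\dots,\tG_k$ and of an independent random seed.
\end{enumerate}}

Condition \eqref{rule} holds for AdaNorm, where
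$\Gamma_k=(\varsigma+\sum_{j\le k}\|\tg_j\|_E^2)I$, and for diagonal and full
AdaGrad. It holds for both momentum variants of these methods in \cite{GT},
because $\|m_k\|_E\le\max_{j\le k}\|\tg_j\|_E$. It also holds for gradient descent
with a constant stepsize, and for RMSProp and Adam with a constant stepsize and
the constant $\varsigma$ under the square root (bias correction merely changes
the weights of the averages). Rules and strategies are understood to be defined
in every dimension.

\section{Lower complexity bounds}\label{sec:lower}

In this section we fix a rule, numbers $\Delta,L_G>0$ and a horizon $T\ge2$, and
we set
\begin{equation}\label{consts}
\Lambda=2+\log T,\qquad \kappa=\frac{L_G}{240\Lambda},\qquad
h=\frac{\eta}{\sqrt\varsigma}.
\end{equation}
As in the examples of \cite{CGT}, we prescribe values and gradients where the
method can go, and interpolate elsewhere.

\subsection{An extension lemma}

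Let $\cI$ be a finite set partitioned into $n\le T$ subsets, called rows. For
$z\in\R^{\cI}$, let $z_{[i]}$ be the part of $z$ in row $i$. On
$\R^N\times\R^{\cI}$ we use the dual norms
\[
\|(x,z)\|_\diamond^2=\|x\|_E^2+\max_i\|z_{[i]}\|_E^2,\qquad
\|(g,w)\|_{\diamond*}^2=\|g\|_E^2+\Big(\sum_i\|w_{[i]}\|_E\Big)^2 .
\]
The following Whitney-type result uses an envelope argument of the kind found
in \cite{AM}. We give the proof because we need its constants.

\begin{lemma}\label{lem:ext}
Let $\cD\subset\R^N\times\R^{\cI}$ be nonempty. Suppose that $\phi:\cD\to\R$ and
$\Phi:\cD\to\R^N\times\R^{\cI}$ satisfy, for all $P,P'\in\cD$,
\begin{align}
|\phi(P')-\phi(P)-\ip{\Phi(P),P'-P}|&\le\kappa\|P'-P\|_\diamond^2,\label{W1}\\
\|\Phi(P')-\Phi(P)\|_{\diamond*}&\le\kappa\|P'-P\|_\diamond,\label{W2}\\
|\phi(P)|+\|\Phi(P)\|_{\diamond*}^2/\kappa&\le\Delta/2.\label{W3}
\end{align}
Then there is a differentiable function $F$ on $\R^N\times\R^{\cI}$ such that
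$F=\phi$ and $\nabla F=\Phi$ on $\cD$, $\nabla F$ is $(L_G/2)$-Lipschitz from
$\|\cdot\|_\diamond$ to $\|\cdot\|_{\diamond*}$, $|F|\le\Delta/2$ and
$\|\nabla F\|_{\diamond*}\le\sqrt{\Delta L_G}$.
\end{lemma}

\begin{proof}
Write $\partial^2_Hu(Z)=u(Z+H)+u(Z-H)-2u(Z)$. Let
$S(z)=\sum_i\|z_{[i]}\|_E^\Lambda$ and $\cQ(x,z)=\|x\|_E^2+S(z)^{2/\Lambda}$.
Since $n^{1/\Lambda}\le e$, we have
$\|Z\|_\diamond^2\le\cQ(Z)\le e^2\|Z\|_\diamond^2$. The function $S^{2/\Lambda}$ is
$C^1$. Its second derivative at $z\ne0$ in a direction $w$ is at most
\[
2(\Lambda-1)S(z)^{2/\Lambda-1}\sum_i\|z_{[i]}\|_E^{\Lambda-2}\|w_{[i]}\|_E^2
\le2(\Lambda-1)S(w)^{2/\Lambda},
\]
by H\"older's inequality. Hence $\partial_H^2\cQ\le15\Lambda\|H\|_\diamond^2$.

For $P\in\cD$, let $l_P(Z)=\phi(P)+\ip{\Phi(P),Z-P}$ and
$l_P^\pm(Z)=l_P(Z)\pm4\kappa\cQ(Z-P)$. By \eqref{W1} and \eqref{W2},
\[
l_{P'}(Z)-l_P(Z)=\phi(P')-l_P(P')+\ip{\Phi(P')-\Phi(P),Z-P'}
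\le2\kappa\big(\|Z-P\|_\diamond+\|Z-P'\|_\diamond\big)^2,
\]
so that $l_{P'}^-\le l_P^+$. By \eqref{W3}, $l_P^-\le\Delta/2$ and
$l_P^+\ge-\Delta/2$. Therefore
\[
F^-:=\max\Big[-\frac\Delta2,\ \sup_Pl_P^-\Big]\ \le\
F^+:=\min\Big[\frac\Delta2,\ \inf_Pl_P^+\Big].
\]
Put $c=60\Lambda\kappa=L_G/4$. A lower bound on second differences is preserved
by suprema, and an upper bound by infima. Thus
$\partial_H^2F^-\ge-c\|H\|_\diamond^2$ and $\partial_H^2F^+\le c\|H\|_\diamond^2$.

Let $\mathcal C$ be the set of real functions $u\le F^+$ such that
$\partial_H^2u\ge-c\|H\|_\diamond^2$ for all $H$, and let $F$ be its pointwise
supremum. Then $F\in\mathcal C$ and $F^-\le F\le F^+$. For fixed $H$, the function
$Z\mapsto\frac12\big(F(Z+H)+F(Z-H)-c\|H\|_\diamond^2\big)$ also belongs to
$\mathcal C$, and so is at most $F$. This proves that
$|\partial_H^2F|\le c\|H\|_\diamond^2$.

In particular $F+\frac c2\|\cdot\|_E^2$ is midpoint convex and locally bounded, so
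$F$ is continuous. Every mollification $u$ of $F$ satisfies
$|\nabla^2u[H,H]|\le c\|H\|_\diamond^2$, and hence, by polarization,
$|\nabla^2u[H,H']|\le2c\|H\|_\diamond\|H'\|_\diamond$. Passing to the limit with the
Arzel\`a--Ascoli theorem shows that $F$ has a $2c$-Lipschitz gradient. The bounds
$l_P^-\le F\le l_P^+$ give its value and gradient at each $P\in\cD$. Finally, a
steepest-descent step from $Z$ decreases $F$ by at least
$\|\nabla F(Z)\|_{\diamond*}^2/L_G$, which must therefore be at most $\Delta$.
\end{proof}

\subsection{From moving targets to hard problems}

Both lower bounds use the same structure. Fix $\omega>0$ and an integer $r\ge1$,
and set
\[
b=nr,\qquad \delta=\frac{\omega}{2L_G}.
\]
Let $\psi:\R\to\R$ be $C^1$, with $|\psi'|\le1$ and $\psi(t)=t$ for $|t|\le\delta$.
Consider a finite set of \emph{nodes} $v$, each of which carries
\begin{itemize}
\item a position $x_v\in\R^N$, different for different nodes, and a number $\phi_v$;
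\item a set $A_v\subset\cI$ of \emph{active} indices, $r$ in each row, and a closed
  set $\cZ_v\subset\R^{\cI}$;
\item vectors $\tg_v(a,s)\in\R^N$ for $(a,s)\in A_v\times\{\pm1\}$, whose average is
  denoted by $g_v$.
\end{itemize}
On $\cD=\{(x_v,z):z\in\cZ_v\}$, define
\begin{equation}\label{data}
\phi(x_v,z)=\phi_v+\omega\sum_{a\in A_v}\psi(z_a),\qquad
\Phi(x_v,z)=\Big(g_v,\ \omega\sum_{a\in A_v}\psi'(z_a)e_a\Big),
\end{equation}
where the $e_a$ are the coordinate vectors. We call this structure a
\emph{moving target} if four conditions hold.
\begin{itemize}
\item[(T1)] The data \eqref{data} satisfy \eqref{W1}--\eqref{W3}.
\item[(T2)] If $z\in\cZ_v$, then $|z_a|\le\delta$ for at least half of the indices
  $a\in A_v$.
\item[(T3)] Some node $v_0$ has position $0$. If, for $k=0,1,\dots$, one draws
  $(a_k,s_k)$ uniformly in $A_{v_k}\times\{\pm1\}$ and passes
  $\tg_k=\tg_{v_k}(a_k,s_k)$ to the rule, then $x_{k+1}$ is the position of a node
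  $v_{k+1}$ whenever $k+1<T$.
\item[(T4)] With probability at least $3/4$ over these draws, for every $k<T$, the
  set $\cZ_{v_k}$ contains each $z$ such that $|z_a|\le\delta$ for all
  $a\notin\{a_0,\dots,a_{k-1}\}$.
\end{itemize}

We now hide the coordinates $z_a$ from the strategy. The random rotation and the
soft projection used for this come from \cite{Carmon,Arjevani}. An oracle showing
one row at a time appears in \cite{ZL}.

\begin{lemma}\label{lem:hide}
Given a moving target, there is an integer $d$ with the following property. For
every strategy, there is a two-block problem on $\R^N\times\R^{n\times d}$ that
satisfies Assumptions~\ref{as:gap}--\ref{as:oracle} with
\[
\sigma_{k,1}^2=\max_v\frac1{2b}\sum_{a,s}\|\tg_v(a,s)-g_v\|_E^2,\qquad
\sigma_{k,2}=n^{3/2}r\omega,
\]
and on which Algorithm~2.1 gives
$\mathbb P\big[\min_{k<T}\|G_{k,2}\|_\nuc\ge\frac14n\sqrt r\,\omega\big]\ge\frac12$.
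\end{lemma}

\begin{proof}
Let $F$ be given by (T1) and Lemma~\ref{lem:ext}. Put
$\epsilon=n\sqrt r\,\omega/4$ and
\[
\lambda=\frac{L_G}{4n},\qquad
R=\max\left[24\sqrt{\frac{\Delta}{L_G}},\ \frac{\epsilon+\sqrt{\Delta L_G}}{\lambda}\right],
\qquad d=\left\lceil|\cI|\Big(1+\frac{4TR^2}{\delta^2}\Big)\right\rceil .
\]
For $y\in\R^d$, let $\theta(y)=(1+\|y\|_E^2/R^2)^{-1/2}$ and $\rho(y)=\theta(y)y$.
Then $\|\rho(y)\|_E\le R$, and the Jacobian
$\rho'(y)=\theta(y)\big(I-\rho(y)\rho(y)^T/R^2\big)$ has spectral norm at most one.
One more differentiation shows that $\rho'$ is $(6/R)$-Lipschitz.

Let $U=(u_a)_{a\in\cI}$ be an orthonormal family in $\R^d$. Denote by $i(a)$ the
row containing $a$ and by $y_i$ the $i$-th row of $Y$, and define
\[
z_a(Y)=\ip{u_a,\rho(y_{i(a)})},\qquad
f(x,Y)=F(x,z(Y))+\frac\lambda2\|Y\|_E^2 .
\]

\emph{The function.} Assumption~\ref{as:gap} follows from $|F|\le\Delta/2$. Row
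$i$ of $\nabla_Yf$ is
\begin{equation}\label{row}
\rho'(y_i)w_i+\lambda y_i,\qquad\text{where}\quad
w_i=\sum_{a:\,i(a)=i}\frac{\partial F}{\partial z_a}\,u_a
\quad\text{and}\quad \sum_i\|w_i\|_E\le\sqrt{\Delta L_G}.
\end{equation}
The norm of a row is at most the spectral norm, and the nuclear norm is at most
the sum of the norms of the rows. Thus $(x,Y)\mapsto(x,z(Y))$ is 1-Lipschitz into
$\|\cdot\|_\diamond$, and $\nabla f$ is Lipschitz with constant
$L_G/2+6\sqrt{\Delta L_G}/R+n\lambda\le L_G$. This is Assumption~\ref{as:smooth}.

\emph{The oracle.} If $(x,z(Y))\notin\cD$, it returns $\nabla f(x,Y)$. Otherwise
$x=x_v$ for a unique node $v$. The oracle then draws $(a,s)$ uniformly in
$A_v\times\{\pm1\}$ and returns
\begin{equation}\label{oracle}
\Big(\tg_v(a,s),\ \lambda Y+b\,\omega\,\psi'(z_a(Y))\,\nabla z_a(Y)\Big).
\end{equation}
This is unbiased because $\nabla F=\Phi$ on $\cD$. The matrix $\nabla z_a(Y)$
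vanishes outside row $i(a)$, which has norm at most one, and the stated
variances follow. As $i(a)$ is uniform, the error $V$ on the second block also
satisfies $\E_k[VV^T]\preceq(\sigma_{k,2}/n)^2I$.

\emph{The gradient is large on $\cD$.} Let $x=x_v$ and $z(Y)\in\cZ_v$. If
$\|y_i\|_E\ge R$ for some $i$, then \eqref{row} has norm at least
$\lambda R-\sqrt{\Delta L_G}\ge\epsilon$, and so $\|\nabla_Yf\|_\nuc\ge\epsilon$.
Otherwise $\theta(y_i)\ge1/\sqrt2$ for all $i$. Let
$A^0=\{a\in A_v:|z_a|\le\delta\}$. For $a\in A^0$ and $i=i(a)$, the inner product of
\eqref{row} with $u_a$ is
\[
\theta(y_i)\,\omega-\theta(y_i)\,z_a\frac{\ip{\rho(y_i),w_i}}{R^2}
+\frac{\lambda z_a}{\theta(y_i)}
\ge\frac\omega{\sqrt2}-\delta L_G\Big(\frac1{24}+\frac{\sqrt2}4\Big)\ge\frac\omega2 .
\]
The matrix $W=\sum_{a\in A^0}e_{i(a)}u_a^T$ has orthogonal rows of norm at most
$\sqrt r$. By (T2), we again find that
$\|\nabla_Yf\|_\nuc\ge\ip{\nabla_Yf,W}/\sqrt r\ge b\omega/(4\sqrt r)=\epsilon$.

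\emph{The iterates stay in $\cD$.} Draw $U$ uniformly at random, independently of
the seed of the strategy and of the draws in (T3). Consider the auxiliary run in
which the answer at iteration $k<T$ is always \eqref{oracle} with
$(v,a,s)=(v_k,a_k,s_k)$, whether or not $z(Y_k)\in\cZ_{v_k}$. This answer depends
on $U$ only through $u_{a_k}$. Hence $Y_k$ is determined by the seed, the draws and
$u_{a_0},\dots,u_{a_{k-1}}$. Given these, every other $u_a$ is uniform on the unit
sphere of a subspace of dimension at least $d-|\cI|$. By Markov's inequality,
$|z_a(Y_k)|>\delta$ then has conditional probability at most
\[
\frac{R^2}{\delta^2(d-|\cI|)}\le\frac1{4T|\cI|}.
\]
A union bound and (T4) show that, with probability at least $1/2$,
$z(Y_k)\in\cZ_{v_k}$ for all $k<T$. On this event the true run coincides with the
auxiliary one, by induction on $k$. By Fubini's theorem, the event has
probability at least $1/2$ for some fixed $U$.
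\end{proof}

\subsection{Steering the first block along a tree}

We want each active index to be retired as soon as it is drawn. Since the oracle
has no memory, the position $x_k$ must record the draws. We therefore let it
follow a tree, whose branches must separate at linear speed.

Consider the words $v$ of length $|v|\le T$ over the alphabet
$\{1,\dots,b\}\times\{\pm1\}$. They form a tree with distance $\dist(v,w)$. Write
$v^-$ for the parent of $v$, and $w\preceq v$ if $w$ is a nonempty prefix of $v$.
Set
\begin{equation}\label{Ktau}
K=\frac{32\sqrt\Lambda}{(1-\mu)^2}\max\Big[1,\frac1{h\kappa}\Big],\qquad
\tau=\sqrt{\frac{\varsigma}{48TK^3}} .
\end{equation}
The next lemma makes the rule trace a perturbed copy of Bourgain's embedding of
a tree in Hilbert space \cite{Bourgain}. It also uses the Johnson--Lindenstrauss
lemma \cite{JL}: for any set of $m\ge2$ vectors in a Euclidean space, there is a
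linear map $\Pi$ into $\R^N$, with $N=\mathcal O(\log m)$, such that
$\frac12\|y\|_E\le\|\Pi y\|_E\le\|y\|_E$ for every $y$ in the set.

\begin{lemma}\label{lem:tree}
There are $N=\mathcal O(T\log(2b))$ and vectors $\tg^{\,v}\in\R^N$, one for each
nonempty word, with the following properties. Let $g_v$ be the average of
$\tg^{\,w}$ over the children $w$ of $v$ (for $|v|<T$). Let $x_v$ be the point
reached by the rule when it receives the vectors $\tg^{\,w}$, $w\preceq v$, in
order. Then
\begin{equation}\label{sizes}
\|\tg^{\,v}\|_E\le2K\tau,\qquad \|g_v\|_E\le\frac{2\sqrt\Lambda\,\tau}{1-\mu},
\end{equation}
and, for $v\ne w$,
\begin{equation}\label{sep}
\|x_v-x_w\|_E\ge h\tau\max\left[\frac{\dist(v,w)}{12},\ \frac{(1-\mu)K}{4}\right].
\end{equation}
\end{lemma}

\begin{proof}
We first work in a space with an orthonormal basis made of vectors $e_v$ and
$e'_{v,j}$, for all words $v$ and $1\le j\le b$. Let
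\[
B_v=\sum_{w\preceq v}\sqrt{|v|-|w|+1}\;e_w,\qquad \beta_v=B_v-B_{v^-},\qquad
\beta_\emptyset=0 .
\]
Then $\|\beta_v\|_E^2=\sum_{i=1}^{|v|}(\sqrt i-\sqrt{i-1})^2\le\sum_{i=1}^T1/i\le\Lambda$.
If $|v|=k+1$ and the last letter of $v$ is $(j,s)$, put $\chi_v=s\,e'_{v^-,j}$ and
\[
\gamma^v=-\tau\left(\frac{\beta_v-\mu_k\beta_{v^-}}{1-\mu_k}+K\chi_v\right).
\]
The vectors $\chi_w$ cancel when averaged over the children of a word. As
$K\ge2\sqrt\Lambda/(1-\mu)$, the $\gamma^v$ and their averages obey the bounds
\eqref{sizes}.

Apply the momentum recursion, which is linear, to the inputs $\gamma^w$,
$w\preceq v$. By induction, their first parts produce the momenta $-\tau\beta_w$.
The term $-\tau K\chi_w$ enters one momentum with a coefficient of at least $1-\mu$
and the later ones with nonnegative coefficients. Hence
\begin{equation}\label{ideal}
-\sum_{k<|v|}m_k=\tau\hat x_v,\qquad
\hat x_v=B_v+K\sum_{w\preceq v}c_{w,v}\,\chi_w,\qquad c_{w,v}\ge1-\mu .
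\end{equation}
Let $v\ne w$ with $|v|\ge|w|$, let $t$ be their longest common prefix, and put
$m=|v|-|t|\ge\dist(v,w)/2$. The $m$ prefixes of $v$ that are longer than $t$ do not
occur in $B_w$, and they contribute $1+\dots+m\ge m^2/2$ to
$\|\hat x_v-\hat x_w\|_E^2$. Let $(j,s)$ be the letter following $t$ in $v$. The
coordinate along $s\,e'_{t,j}$ is at least $(1-\mu)K$ for $\hat x_v$, and at most
zero for $\hat x_w$. Thus
\begin{equation}\label{idealsep}
\|\hat x_v-\hat x_w\|_E\ge\max\big[\tfrac13\dist(v,w),\ (1-\mu)K\big].
\end{equation}

Now choose $\Pi$ for the vectors $\gamma^v$, their averages over siblings and the
differences $\hat x_v-\hat x_w$. There are $(2b)^{\mathcal O(T)}$ of these. Set
$\tg^{\,v}=\Pi\gamma^v$, so that \eqref{sizes} holds. With these inputs,
$\|m_k\|_E\le2K\tau$, and the sum in \eqref{ideal} becomes $\tau\Pi\hat x_v$. By
\eqref{rule} and the inequality $1-(1+u)^{-1/2}\le u/2$, we have
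$\|\eta\Gamma_k^{-1/2}-hI\|_s\le2hTK^2\tau^2/\varsigma$. Each step of the rule
therefore differs from $-hm_k$ by at most $4hTK^3\tau^3/\varsigma=h\tau/12$. The
steps along the common prefix of $v$ and $w$ are identical, so that
\[
\|x_v-x_w\|_E\ge\frac{h\tau}2\|\hat x_v-\hat x_w\|_E-\frac{h\tau}{12}\dist(v,w)
\ge\frac{h\tau}4\|\hat x_v-\hat x_w\|_E ,
\]
where we used \eqref{idealsep}. Using \eqref{idealsep} once more gives
\eqref{sep}.
\end{proof}

We can now prove the main lower bound.

\begin{theorem}\label{th:lower}
Consider Algorithm~2.1 with any rule. With $\kappa$ and $K$ given by
\eqref{consts} and \eqref{Ktau}, let
\begin{equation}\label{omega}
\omega=\frac{\kappa\,\eta}{96\sqrt{48\,TK^3}} .
\end{equation}
Suppose that $\sigma>0$ and the integer $1\le n\le T$ satisfy
\begin{equation}\label{range}
n^{3/2}\omega\le\sigma\qquad\text{and}\qquad
4\sqrt n\,\sigma\omega+\frac{2\varsigma}T\le\kappa\Delta .
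\end{equation}
Then, for every strategy, there is a two-block problem with $n$ rows that
satisfies Assumptions~\ref{as:gap}--\ref{as:oracle} with
$\sigma_{k,1}^2=\varsigma/(KT)$ and $\sigma_{k,2}=\sigma$, and on which
\[
\mathbb P\left[\ \min_{k<T}\|G_{k,2}\|_\nuc\ge\frac16\,n^{1/4}\sqrt{\sigma\omega}\ \right]\ge\frac12 .
\]
\end{theorem}

\begin{proof}
Let $r=\lfloor\sigma/(n^{3/2}\omega)\rfloor\ge1$ and $b=nr$, and note that
$\omega=\kappa h\tau/96$. The nodes are the words of length less than $T$, with the
positions given by Lemma~\ref{lem:tree}. Let $\cI=\{1,\dots,b\}\times\{0,\dots,T\}$,
the index $(j,c)$ belonging to row $\lceil j/r\rceil$. If $c_j(v)$ is the number of
letters of $v$ whose first component is $j$, set
\[
A_v=\{(j,c_j(v)):1\le j\le b\},\qquad
\cZ_v=\{z:|z_a|\le\delta\text{ for all }a\in A_v\}.
\]
Take $\phi_v=0$ and $\psi(t)=t$. For $a=(j,c_j(v))$, let $\tg_v(a,s)=\tg^{\,w}$,
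where $w$ is $v$ followed by $(j,s)$. Conditions (T2) and (T3) hold by
construction. An index that has been drawn is never active again, so (T4) holds
with probability one.

To verify (T1), let $P=(x_v,z)$ and $P'=(x_w,z')$ belong to $\cD$, and put
$D=\|P'-P\|_\diamond$. If $v=w$, the left-hand sides of \eqref{W1} and \eqref{W2}
vanish. Otherwise \eqref{Ktau}, \eqref{sizes}, \eqref{sep} and the bound
$|A_v\triangle A_w|\le2\dist(v,w)$ give
\[
\max\big[\|g_v\|_E,\|g_w\|_E\big]\le\frac{8\sqrt\Lambda\,D}{(1-\mu)^2hK}\le\frac{\kappa D}4,\qquad
\omega|A_v\triangle A_w|\le\frac{24\,\omega D}{h\tau}=\frac{\kappa D}4,\qquad
\delta\le\frac{h\tau}{12}\le D.
\]
The first two bounds imply \eqref{W2}. If $a\in A_v\triangle A_w$, then one of
$|z_a|$ and $|z'_a|$ is at most $\delta$, so that $|z'_a|\le\delta+D\le2D$. The
left-hand side of \eqref{W1} is therefore
\[
\Big|\,\omega\sum_{a\in A_w}z'_a-\omega\sum_{a\in A_v}z'_a-\ip{g_v,x_w-x_v}\Big|
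\le\frac{\kappa D^2}2+\frac{\kappa D^2}4 .
\]
Next, $\|\tg^{\,w}\|_E^2\le4K^2\tau^2\le\varsigma/(KT)$ for all $w$, which bounds
both $\sigma_{k,1}^2$ and $\|g_v\|_E^2$. Since $n^2r\omega^2\le\sqrt n\,\sigma\omega$,
we obtain \eqref{W3} from \eqref{range}:
\[
|\phi(P)|+\frac{\|\Phi(P)\|_{\diamond*}^2}\kappa
\le b\omega\delta+\frac{\varsigma/T+n^2r\omega^2}{\kappa}
\le\frac{\varsigma/T+2\sqrt n\,\sigma\omega}{\kappa}\le\frac\Delta2 .
\]
Lemma~\ref{lem:hide} now applies, and it gives the result because
$\sigma/2\le n^{3/2}r\omega\le\sigma$.
\end{proof}

Fix all parameters except $T$, and take $n=\lfloor(\sigma/\omega)^{2/3}\rfloor$. As
$\omega=\widetilde\Theta(T^{-1/2})$, the hypotheses of the theorem hold for large
$T$. With probability at least $1/2$, all of the first $T$ gradients then have
nuclear norm
\begin{equation}\label{sixth}
\Omega\big((\sigma^2\omega)^{1/3}\big)=\widetilde\Omega\big(T^{-1/6}\big).
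\end{equation}
This is the announced bound $\widetilde\Omega(\epsilon^{-6})$. If
$\varsigma\le\eta^2L_G^2$ and $\mu$ is fixed, the number of iterations is more
precisely $\widetilde\Omega(\eta^2L_G^2\sigma^4\epsilon^{-6})$. The dimensions $N$
and $d$ are polynomial in $T$. Note also that the first block is almost free of
noise: its \emph{cumulative} variance over the $T$ iterations is below
$\varsigma$.

\subsection{One variable with an exact derivative}

The small noise of the first block does matter in Theorem~\ref{th:lower}, since
it tells that block which row was shown. Without it, the first block can still act
as a clock that retires rows in a fixed order. This is already enough to exclude
the rate $T^{-1/4}$.

\begin{theorem}\label{th:clock}
Consider Algorithm~2.1 with any rule, and let $\sigma>0$. There are $c,T_0>0$,
depending only on $\Delta,L_G,\sigma,\eta,\varsigma$ and $\mu$, such that the
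following holds for $T\ge T_0$. For every strategy, there is a two-block problem
with $N=1$ that satisfies Assumptions~\ref{as:gap}--\ref{as:oracle} with
$\sigma_{k,1}=0$ and $\sigma_{k,2}=\sigma$, and on which
\[
\mathbb P\left[\ \min_{k<T}\|G_{k,2}\|_\nuc\ge\frac{c}{T^{3/14}(\log T)^{6/7}}\ \right]\ge\frac12 .
\]
\end{theorem}

\begin{proof}
Let $g=\min\big[\sqrt{\varsigma/T},\sqrt{\Delta/(8hT)}\big]$, and let
$x_0,x_1,\dots$ be the points produced by the rule under the constant input $-g$.
For $k<T$, we have $(1-\mu)g\le-m_k\le g$ and $\varsigma\le\Gamma_k\le2\varsigma$, and
hence
\[
\underline s:=\tfrac12(1-\mu)hg\ \le\ x_{k+1}-x_k\ \le\ hg .
\]
The nodes are $k=0,\dots,T-1$, with positions $x_k$, vectors $\tg_k(a,s)=-g$ and
values $\phi_k=-gx_k\in[-\Delta/8,0]$. This gives (T3). Set
\[
p=\lceil\log_2(16T)\rceil,\quad
q=\left\lfloor\Big(\frac{8p\sigma}{\kappa\underline s}\Big)^{2/7}\right\rfloor,\quad
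n=q^3,\quad r=1,\quad
\omega=\frac{\kappa\underline s}{8pq},\quad \vartheta=\frac{4pq^2\omega}\kappa .
\]
Then $n^{3/2}\omega\le\sigma$ and
\begin{equation}\label{orders}
q=\Theta\big(T^{1/7}(\log T)^{4/7}\big),\qquad
n\omega=\Theta\big(T^{-3/14}(\log T)^{-6/7}\big),
\end{equation}
so that $2p\le q$ and $n\le T$ for large $T$.

Let $\cI$ be a disjoint union of groups $C_0,\dots,C_{T+q^2-2}$ of $q$ indices each.
The group $C_t$ has one index in each of the rows $q\,(t\bmod q^2)+i$,
$1\le i\le q$. Put $A_k=C_k\cup\dots\cup C_{k+q^2-1}$, which has one index in every
row. For every $k$, let $\cZ_k$ be the set of those $z$ for which each group
contains at most $p$ indices with $|z_a|>\delta$. Then (T2) holds since $2p\le q$. A
group is active during at most $q^2$ iterations, and is drawn with probability
$q^{-2}$ at each of them, independently. It is thus drawn $p$ times or more with
probability at most $\binom{q^2}{p}q^{-2p}\le1/p!\le2^{1-p}$. There are at most $2T$
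groups, and (T4) follows.

Let $\psi$ be the odd function whose derivative equals $1$ on $[0,\vartheta]$,
decreases linearly to $0$ on $[\vartheta,2\vartheta]$ and vanishes beyond. We have
$\delta\le\vartheta$ and $q\delta\le p\vartheta/2$. For $z\in\cZ_k$ and every group $C$,
\begin{equation}\label{group}
\sum_{a\in C}|\psi(z_a)|\le\tfrac32p\vartheta+q\delta\le2p\vartheta .
\end{equation}
Let $P=(x_k,z)$ and $P'=(x_{k'},z')$ belong to $\cD$, and put $j=|k-k'|$ and
$D=\|P'-P\|_\diamond\ge j\underline s$. The set $A_k\triangle A_{k'}$ consists of at
most $2j$ groups. For all but at most $2pq^2$ indices of $A_k$, both $z_a$ and $z'_a$
lie in $[-\delta,\delta]$, where $\psi$ is linear. For the others, we use that $\psi'$
is $(1/\vartheta)$-Lipschitz. The terms in $x$ cancel exactly, so the left-hand
sides of \eqref{W1} and \eqref{W2} are respectively at most
\[
4jp\vartheta\omega+\frac{pq^2\omega D^2}{\vartheta}
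=\frac{j\kappa\underline s^2}4+\frac{\kappa D^2}4\le\kappa D^2
\quad\text{and}\quad
2jq\omega+\frac{2pq^2\omega D}\vartheta
=\frac{j\kappa\underline s}{4p}+\frac{\kappa D}2\le\kappa D .
\]
By \eqref{group}, the left-hand side of \eqref{W3} is at most
$\Delta/8+\big(g^2+3(n\omega)^2\big)/\kappa$, which is below $\Delta/2$ for large $T$.
This proves (T1). The result follows from Lemma~\ref{lem:hide} and \eqref{orders}.
\end{proof}

\section{A matching algorithm and its convergence analysis}\label{sec:upper}

We return to $L$ blocks with arbitrary norms. Let $\mathcal E$ be a set of blocks
whose norm is $\|\cdot\|_E$. These are updated by AdaNorm. On every other block, the
direction is the normalization of an average of \emph{past} gradients, taken over
a window of random length. The signed length of the step is then computed by
scalar AdaNorm from the \emph{new} gradient. The nonlinear map $\cN_\ell$ thus never
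acts on the noise that determines this length. A separation of direction and
length of this kind is used in online learning in \cite{CO}.

For $2^j\le k$, let $I_k^j$ be the last interval of the form
$\{i2^j,\dots,(i+1)2^j-1\}$ that is contained in $\{0,\dots,k-1\}$, and let
\[
M_{k,\ell}^j=2^{-j}\sum_{t\in I_k^j}\tG_{t,\ell}.
\]
All these averages can be maintained with $\mathcal O(\log k)$ buffers.

\algo{Algorithm 4.1: {\sf ADMIX}}{
Given: $X_0$ and $\eta,\varsigma>0$. Set $\gamma_{-1,\ell}=\varsigma$ and
$D_{0,\ell}=0$ for all $\ell$. For $k=0,1,\dots$
\begin{enumerate}
\item If $k\ge1$, then for each $\ell\notin\mathcal E$ draw $j$ uniformly in
$\{0,\dots,\lfloor\log_2k\rfloor\}$, independently of the past, and set
$D_{k,\ell}=\cN_\ell(M_{k,\ell}^j)$.
\item Obtain $\tG_k$ at $X_k$.
\item For each block, set
\[
(c_{k,\ell},\,Z_{k,\ell})=\begin{cases}
\big(\tG_{k,\ell},\ \tG_{k,\ell}\big)&\text{if }\ell\in\mathcal E,\\[2pt]
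\big(\langle\tG_{k,\ell},D_{k,\ell}\rangle,\ \langle\tG_{k,\ell},D_{k,\ell}\rangle D_{k,\ell}\big)
&\text{otherwise,}\end{cases}
\]
\[
\gamma_{k,\ell}=\gamma_{k-1,\ell}+\|c_{k,\ell}\|_E^2,\qquad
X_{k+1,\ell}=X_{k,\ell}-\eta\,Z_{k,\ell}/\sqrt{\gamma_{k,\ell}} .
\]
\end{enumerate}}

Let $\bar c_{k,\ell}=\E_k[c_{k,\ell}]$, which is $G_{k,\ell}$ or
$\ip{G_{k,\ell},D_{k,\ell}}$ according to the type of the block. In both cases,
\begin{equation}\label{basic}
\ip{G_{k,\ell},Z_{k,\ell}}=\ip{\bar c_{k,\ell},c_{k,\ell}},\qquad
\|Z_{k,\ell}\|_\ell\le\|c_{k,\ell}\|_E,\qquad
\E_k\big[\|c_{k,\ell}-\bar c_{k,\ell}\|_E^2\big]\le\sigma_{k,\ell}^2 .
\end{equation}
Fix $T\ge1$ and define
\begin{gather*}
\nu_\ell^2=\sum_{k<T}\sigma_{k,\ell}^2,\qquad
\bar G=\sqrt{2L_G\Delta}+L_G\eta\sqrt L\,T,\qquad
\cL=\log\Big(1+\frac{T\bar G^2+\max_\ell\nu_\ell^2}{\varsigma}\Big),\\
\Theta_T=\frac{2\Delta}\eta+\Big(LL_G\eta+2\sum_{\ell=1}^L\max_{k<T}\sigma_{k,\ell}\Big)\cL,
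\qquad
\Upsilon_T=L_G\eta\sqrt{L\cL}+\sqrt{\frac{2L_G\Delta}T}.
\end{gather*}
Under bounded variance, $\Theta_T$ and $\Upsilon_T$ are $\mathcal O(\log T)$. The
first lemma is the analysis of AdaNorm from \cite{WWB,Faw}, applied to the
quantities $c_{k,\ell}$.

\begin{lemma}\label{lem:ada}
Suppose that Assumptions~\ref{as:gap}--\ref{as:oracle} hold. Then {\sf ADMIX}
satisfies
\begin{equation}\label{path}
\sum_{k<T}\E\big[\|X_{k+1}-X_k\|^2\big]\le\eta^2L\cL
\end{equation}
and, for each block,
\begin{equation}\label{cbar}
\frac1{\sqrt T}\sum_{k<T}\E\big[\|\bar c_{k,\ell}\|_E\big]\le
\Psi_\ell:=\sqrt2\,\Theta_T+\sqrt{\Theta_T}\,(\varsigma+3\nu_\ell^2)^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Assumptions~\ref{as:gap} and \ref{as:smooth} give $\|G_0\|_*\le\sqrt{2L_G\Delta}$.
Each block moves by at most $\eta$ per iteration, so $\|G_k\|_*\le\bar G$ for $k<T$,
and $\E[\gamma_{T-1,\ell}]\le\varsigma+T\bar G^2+\nu_\ell^2$. By the inequality
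$1-1/u\le\log u$ and Jensen's inequality,
\begin{equation}\label{logsum}
\sum_{k<T}\E\left[\frac{\|c_{k,\ell}\|_E^2}{\gamma_{k,\ell}}\right]
\le\E\left[\log\frac{\gamma_{T-1,\ell}}\varsigma\right]\le\cL .
\end{equation}
With \eqref{basic}, this proves \eqref{path}.

Let $\hat\gamma_{k,\ell}=\gamma_{k-1,\ell}+\|\bar c_{k,\ell}\|_E^2+\sigma_{k,\ell}^2$,
and drop the indices $k,\ell$. The triangle inequality for the vectors
$(\sqrt{\gamma_{k-1}},c,0)$ and $(\sqrt{\gamma_{k-1}},\bar c,\sigma)$ gives
$\E_k[(\sqrt\gamma-\sqrt{\hat\gamma})^2]\le2\sigma^2$. By the Cauchy--Schwarz
inequality and the bound $\sigma\le\sqrt{\hat\gamma}$,
\[
\left|\E_k\left[\frac{\ip{\bar c,c}}{\sqrt\gamma}\right]-\frac{\|\bar c\|_E^2}{\sqrt{\hat\gamma}}\right|
\le\frac{\sqrt2\,\sigma\|\bar c\|_E}{\sqrt{\hat\gamma}}\,
\E_k\left[\frac{\|c\|_E^2}\gamma\right]^{1/2}
\le\frac{\|\bar c\|_E^2}{2\sqrt{\hat\gamma}}+\sigma\,\E_k\left[\frac{\|c\|_E^2}\gamma\right].
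\]
On the other hand, Assumption~\ref{as:smooth} and \eqref{basic} give
\[
f(X_{k+1})\le f(X_k)-\eta\sum_{\ell=1}^L\frac{\ip{\bar c_{k,\ell},c_{k,\ell}}}{\sqrt{\gamma_{k,\ell}}}
+\frac{L_G\eta^2}2\sum_{\ell=1}^L\frac{\|c_{k,\ell}\|_E^2}{\gamma_{k,\ell}} .
\]
Taking expectations, summing over $k<T$ and using \eqref{logsum}, we obtain
\begin{equation}\label{master}
\sum_{\ell=1}^L\sum_{k<T}\E\left[\frac{\|\bar c_{k,\ell}\|_E^2}{\sqrt{\hat\gamma_{k,\ell}}}\right]\le\Theta_T .
\end{equation}
Fix $\ell$, and put $V=\sum_{k<T}\|\bar c_{k,\ell}\|_E^2$ and
$H=2V+\varsigma+\nu_\ell^2+2\sum_{k<T}\|c_{k,\ell}-\bar c_{k,\ell}\|_E^2$. Then
$\hat\gamma_{k,\ell}\le H$ for all $k<T$, and \eqref{master} yields
\[
\E\big[\sqrt V\big]^2\le\E\big[V/\sqrt H\big]\,\E\big[\sqrt H\big]
\le\Theta_T\Big(\sqrt2\,\E\big[\sqrt V\big]+\sqrt{\varsigma+3\nu_\ell^2}\Big).
\]
Hence $\E[\sqrt V]\le\Psi_\ell$. Since $\sum_{k<T}\|\bar c_{k,\ell}\|_E\le\sqrt{TV}$,
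\eqref{cbar} follows.
\end{proof}

It remains to compare $\bar c_{k,\ell}$ with the full gradient of a non-Euclidean
block. A long window reduces the noise, but it also includes gradients that the
other blocks have made obsolete. The bound \eqref{path} limits this second effect.

\begin{theorem}\label{th:upper}
Suppose that {\sf ADMIX} is applied to problem \eqref{problem} with any
$\eta,\varsigma>0$, and that Assumptions~\ref{as:gap}--\ref{as:oracle} hold. Then,
for every $T\ge1$,
\begin{equation}\label{rate}
\frac1T\sum_{k<T}\E\big[\|G_{k,\ell}\|_{*,\ell}\big]\le\frac1{\sqrt T}\times
\begin{cases}
\Psi_\ell&\text{if }\ell\in\mathcal E,\\[2pt]
\log_2(2T)\,\Psi_\ell+5\Upsilon_T+8\,\Upsilon_T^{1/3}\nu_\ell^{2/3}&\text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
The first case is \eqref{cbar}. Let $\ell\notin\mathcal E$, drop this index, and fix
$\tau=2^j$. For $\tau\le k<T$, the definition of a normalization gives
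\begin{equation}\label{align}
\|G_k\|_*\le\langle G_k,\cN(M_k^j)\rangle+2\|M_k^j-G_k\|_* .
\end{equation}
The value $j$ is drawn with probability at least $1/\log_2(2T)$, independently of
$G_k$ and $M_k^j$. The expectation of the first term on the right is therefore at
most $\log_2(2T)\,\E[|\bar c_k|]$. For the second term, write
\[
M_k^j-G_k=\frac1\tau\sum_{t\in I_k^j}(\tG_t-G_t)+\frac1\tau\sum_{t\in I_k^j}(G_t-G_k).
\]
Martingale differences are orthogonal for $|\cdot|_\ell$, so the first average has
mean square at most $\tau^{-2}\sum_{t\in I_k^j}\sigma_t^2$. Each $t$ belongs to
$I_k^j$ for at most $\tau$ values of $k$. By the Cauchy--Schwarz inequality, the
expected dual norms of these averages sum to at most $\nu\sqrt{T/\tau}$.

Let $S=\sum_{k<T}\|X_{k+1}-X_k\|$ be the length of the path in the product space.
As $k-t<2\tau$ for $t\in I_k^j$, Assumption~\ref{as:smooth} shows that the dual norms
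of the second averages sum to at most $2\tau L_GS$. The remaining iterations
$k<\min[\tau,T]$ contribute at most $\tau(\sqrt{2L_G\Delta}+L_GS)$ to
$\sum_k\|G_k\|_*$. Since $\E[S]\le\eta\sqrt{TL\cL}$ by \eqref{path}, we conclude from
\eqref{cbar} that
\[
\frac1{\sqrt T}\sum_{k<T}\E\big[\|G_k\|_*\big]
\le\log_2(2T)\,\Psi+\frac{2\nu}{\sqrt\tau}+5\tau\Upsilon_T .
\]
This holds for every power of two $\tau$. Taking the largest one that does not
exceed $\max[1,(\nu/\Upsilon_T)^{2/3}]$ gives \eqref{rate}.
\end{proof}

The bound \eqref{rate} involves the number of blocks but not their dimensions.
Exact normalization is not essential. If $\|\cN_\ell(V)\|_\ell\le1$ and
$\ip{V,\cN_\ell(V)}\ge\theta\|V\|_{*,\ell}$ for some $\theta\in(0,1]$, then
\eqref{align} holds with $\theta\|G_k\|_*$ on the left, and the second bound in
\eqref{rate} is divided by $\theta$.

\section{Optimal rates and application to existing algorithms}\label{sec:appl}

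We combine the two sides for the variance schedules considered in \cite{GT}. Fix
$\Delta,L_G,\sigma,\eta,\varsigma>0$ and $\alpha\in[0,1]$, and let the rule of
Algorithm~2.1 be AdaNorm without momentum. For $n\in\{1,2,\dots,\infty\}$, define
\[
\mathcal R_T(n)=\inf_{\text{strategies}}\ \sup_{\text{problems}}\
\frac1T\sum_{k<T}\E\big[\|G_{k,2}\|_\nuc\big].
\]
The supremum is over two-block problems with at most $n$ rows that satisfy
Assumptions~\ref{as:gap}--\ref{as:oracle} with
$\sigma_{k,\ell}^2=\sigma^2/(k+1)^\alpha$.

\begin{corollary}\label{cor:exact}
As $T$ tends to infinity, and uniformly in $n$,
\[
\mathcal R_T(n)=\widetilde\Theta\left(\min\left[\frac{n^{1/4}}{T^{(1+\alpha)/4}},\
\frac1{T^{(1+2\alpha)/6}}\right]\right).
\]
The lower bound also holds for every other rule allowed in Algorithm~2.1.
\end{corollary}

\begin{proof}
Let $\sigma_T=\sigma T^{-\alpha/2}$, let $\omega$ be given by \eqref{omega}, and put
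$n'=\min\big[n,\lfloor(\sigma_T/\omega)^{2/3}\rfloor\big]$. We have
$\omega=\widetilde\Theta(T^{-1/2})$, $\omega\sqrt T\to0$ and $K\to\infty$. For large
$T$, therefore, $1\le n'\le T$ and $\varsigma/(KT)\le\sigma_T^2$. Condition
\eqref{range} holds for $(n',\sigma_T)$ because
$\sqrt{n'}\,\sigma_T\omega\le\sigma^{4/3}\omega^{2/3}$. The lower bound follows from
Theorem~\ref{th:lower}, the oracle being made exact from iteration $T$ on.

For the upper bound, note that $\nu_2^2=\tO(T^{1-\alpha})$. With
$\mathcal E=\{1\}$, {\sf ADMIX} is an instance of Algorithm~2.1, and
Theorem~\ref{th:upper} gives $\tO(T^{-(1+2\alpha)/6})$. The other term of the minimum
is the smaller one when $n\le T^{(1-\alpha)/3}$. In that case, give the second block
the Frobenius norm and take $\mathcal E=\{1,2\}$. Assumption~\ref{as:smooth} remains
valid. For a problem with $m\le n$ rows, $\nu_2$ is divided by $\sqrt m$, and
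$\|\cdot\|_\nuc\le\sqrt m\|\cdot\|_E$. Theorem~\ref{th:upper} then gives
$\tO\big((\sqrt m+m^{1/4}T^{(1-\alpha)/4})/\sqrt T\big)=\tO(n^{1/4}T^{-(1+\alpha)/4})$.
\end{proof}

\subsection{Muon with AdaGrad or Adam \cite{Muon}}

A strategy may use any momentum schedule, clipping, error feedback or matrix
preconditioner, so none of these devices avoids \eqref{sixth}. For $\alpha=0$,
Corollary~\ref{cor:exact} corresponds to
$\widetilde\Theta(\min[n,\epsilon^{-2}]\,\epsilon^{-4})$ iterations. When
$n\le\epsilon^{-2}$, this is attained by running plain AdaNorm on the matrix. The
factor $n$ by which Muon, used alone, improves on that guarantee is then lost
entirely. For large $n$ and $\varsigma\le\eta^2L_G^2$, the leading terms of
\eqref{sixth} and \eqref{rate} are both $(\eta L_G\sigma^2)^{1/3}T^{-1/6}$ up to
logarithms, so the dependence on $\eta$, $L_G$ and $\sigma$ is sharp as well.

\subsection{{\sf ADPREC} and growing batches \cite{GT}}

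The rate proved in \cite{GT} for {\sf ADPREC} is $\tO(T^{-\alpha/2})$. (That result
only needs the variance in the dual norm, which is weaker than
Assumption~\ref{as:oracle}.) Under our assumptions, {\sf ADMIX} improves this to the
optimal $\tO(T^{-(1+2\alpha)/6})$ for every $\alpha<1$, and the two agree at
$\alpha=1$.

Suppose that a gradient of variance $\sigma^2/B$ is charged $B$ samples. The
dimension-free cost of accuracy $\epsilon$ is then
\[
\widetilde\Theta\big(\epsilon^{-6(1+\alpha)/(1+2\alpha)}\big),
\]
which decreases from $\epsilon^{-6}$ at $\alpha=0$ to $\epsilon^{-4}$ at $\alpha=1$.
Two-block problems are therefore not intrinsically harder than single-block ones.
The loss arises when the first block moves after every sample. A batch holds all
blocks still while the noise is averaged, which momentum does not. In this sense,
the decreasing variance required in \cite{GT} is not needed for a mixed method to
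converge, but it is needed for it to have the optimal cost.

\subsection{Schatten-norm variants of Muon}

Give the second block the Schatten $p$-norm for some $p>2$, and take
$|\cdot|_2=n^{1/2-1/p}\|\cdot\|_E$. Consider the problem of Theorem~\ref{th:lower}
with $\sigma=n^{3/2}\omega$. It still satisfies Assumption~\ref{as:smooth}, its noise
level is $n^{3/2-1/p}\omega$, and its gradients have dual norm at least
$n^{1-1/p}\omega/6$. Choose the largest $n$ for which the noise level is at most one.
Then $n^2\omega^2$ decays as a power of $T$, so \eqref{range} holds for large $T$. We
obtain the lower bound $\widetilde\Omega(\epsilon^{-(6-4/p)})$. Mixing thus has a
polynomial price for every $p>2$, while Theorem~\ref{th:upper} shows that it has none
for $p=2$.

\section{Conclusions}\label{sec:concl}

We have determined, up to logarithms, the best rate attainable on a spectral-norm
block that shares its objective with an AdaNorm block. Under bounded variance, the
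dimension-free complexity is $\epsilon^{-6}$, although each geometry alone allows
$\epsilon^{-4}$. The lower bound holds for every gradient-based algorithm on the
matrix block, and also when the other block uses AdaGrad or Adam. The upper bound
holds for any number of blocks, any norms and any stepsize.

These are worst-case results. The hard problem depends on the horizon, and its
matrix has many more columns than rows. The parameters $\eta$, $\varsigma$ and $\mu$
of the first block are also held fixed as $T$ grows. If that block is slowed down
by taking $\varsigma$ of order $T$, which gives up its fast convergence at low noise,
then \eqref{omega} no longer rules out the rate $T^{-1/4}$.

Several questions remain. When the first block has exact gradients,
Theorems~\ref{th:clock} and \ref{th:upper} place the optimal exponent between $14/3$
and $6$, and we do not know its value. We also do not know whether the same price is
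paid for square matrices or in the $\ell_\infty$ geometry of sign descent, where
there is less room to hide directions, or whether function values would reduce it.

\end{document}
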